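\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\la}{\ell_{\mathrm a}}
\newcommand{\lm}{\ell_{\mathrm m}}
\newcommand{\ttx}{\tau_{\mathrm{tx}}}
\newcommand{\trx}{\tau_{\mathrm{rx}}}

\begin{document}
\title{Variable-Length Codes with Logarithmic Overhead and Almost Linear Complexity\\ in the Presence of Noisy Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct variable-length codes for a link on which each transmission round is followed by one noisy feedback bit. The forward channel is memoryless across rounds, has a finite input alphabet, and has capacity $C>0$ bits per round. The feedback channel is any binary memoryless channel of positive capacity, and it carries queries as well as acknowledgments. Using common randomness, the codes deliver $k$ bits with error probability $\epsilon\le 1/2$ in at most $(1-\epsilon)k/C+O(\log(k/\epsilon))$ rounds on average. They require $O((k+\log(1/\epsilon))^{1+\eta})$ arithmetic operations, for any fixed $\eta>0$. No error-free synchronization flag is assumed. For discrete channels with positive transition probabilities and $\log(1/\epsilon)=o(k)$, the order $\log(k/\epsilon)$ cannot be improved, even with noiseless output feedback and unlimited computation.
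\end{abstract}

\section{Introduction}

Hybrid automatic repeat request (HARQ) lets a transmitter stop as soon as the receiver has heard enough. The resulting gain can be quantified. On a discrete memoryless channel (DMC) with capacity $C$ and dispersion $V$, the best fixed-length code without feedback needs
\begin{equation}\label{eq:normal}
\frac kC+\sqrt{\frac{kV}{C^3}}\,Q^{-1}(\epsilon)+o(\sqrt k)
\end{equation}
transmissions to deliver $k$ bits with error probability $\epsilon<1/2$~\cite{ppv10}. With noiseless stop feedback, $(1-\epsilon)k/C+O(\log k)$ transmissions suffice on average~\cite{ppv11}. The overhead, i.e., the excess over the leading term, falls from $\sqrt k$ to $\log k$.

This gain rests on two idealizations: the feedback is error-free, and the decoder tracks $2^k$ codewords. \"Ostman \emph{et al.}~\cite{ostman19} removed the first and found numerically that feedback noise can cancel the gain. They left open whether the second-order behavior of~\cite{ppv11} survives this noise. They also left open how to dispense with an error-free flag that tells the receiver when a new packet begins. Posterior matching removes the second idealization, but it strengthens the first, because the transmitter must observe the channel outputs. This paper asks whether both idealizations can be removed at once.

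\paragraph*{Contributions}
We keep the round structure of~\cite{ostman19}: a codeword segment is sent, and one bit comes back over a binary asymmetric channel. We remove the flag, and we allow the feedback bit to mean something other than ``stop''. For every finite-input forward channel and every feedback channel of positive capacity, we construct codes with overhead $O(\log(k/\epsilon))$ and almost linear complexity (Theorem~\ref{thm:main}). For DMCs with positive transition probabilities and $\log(1/\epsilon)=o(k)$, this order is optimal even with ideal feedback (Corollary~\ref{cor:converse}). Feedback noise, the absence of the flag, and the complexity constraint then together cost at most a constant factor in the overhead.

For fixed $\epsilon<1/2$, a variant of the construction has maximum latency~\eqref{eq:normal} and average service time at most $k/C+O(\log k)$ (Theorem~\ref{thm:deadline}). All times are counted in rounds of a fixed layout.

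If computation is free, logarithmic overhead over a noisy link is not hard to obtain. One can use the random code of~\cite{ppv11} and let the receiver announce its decision with a long synchronization word. The difficulty is to do so efficiently when the feedback link is too weak to convey the channel outputs. To our knowledge, no earlier polynomial-time scheme attains logarithmic overhead in this setting.

\paragraph*{Prior Art}
With noiseless output feedback, the optimal error exponent was found by Burnashev~\cite{burnashev}, and the optimal logarithmic term by Yavas~\cite{yavas26}. Draper and Sahai~\cite{draper} obtained achievable exponents for noisy feedback by means of hashing and anytime synchronization. \"Ostman~\cite{ostman26} recently gave nonasymptotic converse bounds for the model of~\cite{ostman19}, together with explicit codes for $30$-bit packets.

Efficient feedback schemes go back to Horstein~\cite{horstein} and to Burnashev and Zigangirov~\cite{bz}. Their idea was generalized in~\cite{sf}, implemented with $O(n\log n)$ operations at blocklength $n$ in~\cite{li}, and analyzed nonasymptotically in~\cite{yavaspm}. These schemes use noiseless output feedback. Another line of work sends a block and then resolves the receiver's remaining uncertainty recursively~\cite{ahlswede,ooiw}. It has been extended to partial and noisy feedback~\cite{ooi}, with the aim of achieving capacity.

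Polar codes~\cite{arikan} approach capacity at a polynomial speed~\cite{gx,hau,bgnrs}, and large kernels bring the exponent of the overhead arbitrarily close to the fixed-length limit $1/2$~\cite{wd}. Polar codes with feedback are studied in~\cite{ma,liu}.

Our construction borrows the query rule of~\cite{horstein,bz}, the data structure of~\cite{li}, the input mapping of~\cite[Ch.~6]{gallager}, and the idea of a confirmation step from~\cite{yi,draper}. It adds two ingredients. The first is a search procedure with short queries that delivers a string at its ideal code length, for a distribution known only to the receiver. The second is a recursion that hides these queries behind the transmission of a smaller message.

\paragraph*{Notation}
Logarithms are in base $2$. We write $x^n=(x_1,\dots,x_n)$ and $z^+=\max\{z,0\}$. The length of a string $v$ is $|v|$, the binary entropy function is $h(\cdot)$, and $Q(\cdot)$ is the Gaussian tail function. Implied constants depend only on the two channels and on the complexity parameter $\eta$.

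\section{System Model}\label{sec:model}

Communication proceeds in rounds $\nu=1,2,\dots$. In round $\nu$, the transmitter sends $X_\nu$ from a finite set $\mathcal X$ of segments. The receiver observes $Y_\nu$, drawn according to a density $w(\cdot|X_\nu)$ on an arbitrary output space. It then sends a bit $F_\nu$, and the transmitter observes $\widehat F_\nu$. The crossover probabilities of this bit satisfy
\begin{equation}\label{eq:fb}
p_{01}+p_{10}<1 .
\end{equation}
The two channels are memoryless and independent. Any memoryless reverse link of positive capacity yields~\eqref{eq:fb} after binary signaling and detection.

Let $C>0$ be the forward capacity in bits per round, and fix a capacity-achieving distribution $P^*$. We use only the inputs $x_1,\dots,x_q$ in its support. Set
\[
w^*(y)=\sum_x P^*(x)w(y|x),\qquad \xi(x,y)=\log\frac{w(y|x)}{w^*(y)} .
\]
For each of these inputs,
\begin{equation}\label{eq:kkt}
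\E[\xi\mid X=x]=C,\qquad \xi\le\log\frac1{P^*(x)},\qquad \E[2^{-\xi}\mid X=x]\le1 .
\end{equation}
The equality is the optimality condition for $P^*$~\cite[Thm.~4.5.1]{gallager}. The two inequalities imply that $\xi$ has finite variance. We let $V$ be its variance when $X\sim P^*$.

\subsection{Definition of a Code}

\begin{dfn}\label{def:code}
A $(k,\la,\epsilon,\lm)$ code for a uniform message $M\in\{0,1\}^k$ consists of:
\begin{itemize}
\item common randomness $U$, independent of the message and of the channels;
\item forward inputs $X_\nu=f_\nu(U,M,\widehat F^{\nu-1})$ and feedback bits $F_\nu=\bar f_\nu(U,Y^\nu)$;
\item a stopping time $\ttx$ for the observations $(U,M,\widehat F^\nu)$, a stopping time $\trx$ for the observations $(U,Y^\nu)$, and an estimate $\widehat M$ formed by the receiver at time $\trx$.
\end{itemize}
A terminal that has stopped sends a fixed idle symbol. The service time $\tau=\max\{\ttx,\trx\}$ satisfies $\E[\tau]\le\la$, each terminal stops by round $\lm$ whatever it observes, and
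\[
\Prob[\widehat M\ne M\ \text{ or }\ \ttx\ne\trx]\le\epsilon .
\]
\end{dfn}

The receiver is not told when the transmitter stops, and a loss of synchronization counts as an error. Whether an error occurs depends only on the rounds up to the first stop. Hence the error probability is unaffected by what a terminal sends after stopping. This will allow us to nest codes.

In~\cite{ostman19}, the first detected acknowledgment ends the transmission. With fixed crossover probabilities, the chance of a premature stop then grows with the number of rounds. Definition~\ref{def:code} lets the transmitter combine many feedback bits.

An \emph{operation} is an arithmetic operation or comparison on real numbers, a memory access, or an evaluation of $w(y|x)$. Operation counts are worst-case totals for each terminal. The terminals are given design data, namely rational input distributions and index sets. As in~\cite{arikan}, the offline computation of these data is not counted.

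\section{Main Result}

We first record what elementary signaling can achieve.

\begin{lem}\label{lem:basic}
There is a constant $c_0>0$ for which the following statements hold.
\begin{enumerate}
\item[a)] On either link, a bit repeated $m$ times is recovered with error probability at most $2^{-c_0m}$.
\item[b)] On either link, $m$ outputs can be tested against a uniformly random word $R\in\{0,1\}^m$ with $O(m)$ operations. If $R$ is sent, the test fails with probability at most $2^{-c_0m}$. If the outputs are independent of $R$, it passes with probability at most $2^{-c_0m}$.
\item[c)] Without feedback, $k$ bits can be delivered with error probability $\epsilon$ by a fixed-length code whose length and complexity are $O(k+\log(1/\epsilon))$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Since $C>0$, two of the inputs $x_j$ have different output laws. Comparing their likelihoods turns the forward channel into a binary channel that satisfies~\eqref{eq:fb}. Let $g=1-p_{01}-p_{10}$ for the link in question. Part a) follows from Hoeffding's inequality.

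For b), accept the outputs $O^m$ if $\sum_i(2R_i-1)(2O_i-1)\ge gm/2$. If $R$ is sent, the terms are independent with mean $g$. If $O^m$ is independent of $R$, they are independent fair signs. Hoeffding's inequality applies in both cases.

For c), pad the message with $O(\log(1/\epsilon))$ bits and use a constant-rate, linear-time code that corrects a fixed fraction $\beta>0$ of errors~\cite{spielman}. Repeat each code bit a constant number of times, so that it is wrong with probability at most $\beta/2$, and apply Hoeffding's inequality again.
\end{IEEEproof}

Our main result is the following.

\begin{thm}\label{thm:main}
Consider a forward channel with finite input alphabet and $C>0$, and a feedback channel satisfying~\eqref{eq:fb}. For every $\eta\in(0,1/2]$ there are constants $K$ and $\theta<1$ such that, for all $k\ge2$ and $\epsilon\in(0,1/2]$, there is a $(k,\la,\epsilon,\lm)$ code with
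\begin{equation}\label{eq:main}
\la\le\frac{(1-\epsilon)k}{C}+K\log\frac k\epsilon,\qquad
\lm\le K\Bigl(k+\log\frac1\epsilon\Bigr).
\end{equation}
Each terminal performs at most $K(k+\log(1/\epsilon))^{1+\eta}$ operations. The transmitter ignores the feedback of the first $k/C-Kk^\theta$ rounds.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{cor}\label{cor:converse}
Let the forward channel be a DMC with positive transition probabilities and $C>0$. Let $k\to\infty$ with $\epsilon\le1/2$ and $\log(1/\epsilon)=o(k)$. Then the minimum average service time is
\[
\frac{(1-\epsilon)k}{C}+\Theta\Bigl(\log\frac k\epsilon\Bigr),
\]
both for codes with the complexity of Theorem~\ref{thm:main} and for arbitrary codes with noiseless output feedback.
\end{cor}
\begin{IEEEproof}
A transmitter that sees the outputs can simulate the noisy feedback, using common randomness for its noise. It therefore suffices to prove the lower bound for noiseless output feedback. Let $N=\lceil\la\rceil$, and let $C_1<\infty$ be the largest divergence between two output laws. By~\cite[Thm.~4]{ppv11}, $NC\ge(1-\epsilon)k-1$, so that $\log(1/\epsilon)=o(N)$. In this regime,~\cite[Thm.~1]{yavas26} states that
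\[
k\le\frac{NC+h(\epsilon)}{1-\epsilon}-\Bigl(\frac{C}{C_1}-o(1)\Bigr)\max\Bigl\{\log N,\log\frac1\epsilon\Bigr\}.
\]
Solving for $N$ gives the claim.
\end{IEEEproof}

The maximum latency in~\eqref{eq:main} is linear in $k$, but with an unspecified constant. For fixed $\epsilon$, it can be brought down to~\eqref{eq:normal}.

\begin{thm}\label{thm:deadline}
Under the assumptions of Theorem~\ref{thm:main}, fix $\epsilon\in(0,1/2)$. As $k\to\infty$, there are $(k,\la,\epsilon,\lm)$ codes that require $O(k^{1+\eta})$ operations and satisfy
\[
\la\le\frac kC+O(\log k),\qquad
\lm\le\frac kC+\sqrt{\frac{kV}{C^3}}\,Q^{-1}(\epsilon)+o(\sqrt k).
\]
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:deadline}.
\end{IEEEproof}

On a DMC, choose $P^*$ to minimize $V$. The maximum latency then matches, up to $o(\sqrt k)$, the blocklength of the best code without feedback. If $V>0$, the average service time is smaller than that blocklength by an amount of order $\sqrt k$.

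The construction works as follows. Most of the message is sent in polar blocks, without feedback. The positions that fail to polarize also carry data, and the receiver resolves them afterwards through queries. Their cost is their conditional code length given the channel outputs, so no safety margin is spent on the noise.

Each query takes $O(\log^2k)$ rounds to cross the feedback link. Meanwhile, the forward link carries a remaining part of the message, of size about $k^\theta$. That part is encoded by the same construction, whose opening phase needs no feedback. Each level of the recursion loses a number of rounds logarithmic in its own payload, and these logarithms decrease geometrically.

\section{Examples}

We specialize the results to the two channels considered in~\cite{ostman19}. A round consists of $n$ forward and $n_{\mathrm f}$ feedback channel uses, and both numbers are fixed.

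\subsection{The Binary-Input Gaussian Channel}
Here $\mathcal X=\{\pm\sqrt\rho\}^n$, the noise is Gaussian with unit variance, and $P^*$ is uniform. A single antipodal feedback symbol at SNR $\rho_{\mathrm f}$ gives $p_{01}=p_{10}=Q(\sqrt{\rho_{\mathrm f}})<1/2$. Theorems~\ref{thm:main} and~\ref{thm:deadline} thus apply with $n_{\mathrm f}=1$ at every $\rho_{\mathrm f}>0$. The feedback SNR enters the bounds only through their constants and remainder terms.

\subsection{The Rayleigh Block-Fading Channel}
Let $\mathcal X\subset\mathbb C^n$ consist of the segments with a fixed pilot sequence followed by QPSK data symbols. If the fading is unknown and independent across rounds, then
\[
w(y|x)=\frac{1}{\pi^n(1+\|x\|^2)}\exp\Bigl(-\|y\|^2+\frac{|x^{\mathsf H}y|^2}{1+\|x\|^2}\Bigr).
\]
With on-off keying and noncoherent detection on the feedback link, $1-p_{10}=p_{01}^{1/(1+n_{\mathrm f}\rho_{\mathrm f})}$. This satisfies~\eqref{eq:fb} whenever $0<p_{01}<1$. Both theorems apply, with $C$ equal to the noncoherent capacity for the input set $\mathcal X$.

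\section{Conclusion}

One noisy feedback bit per round suffices for logarithmic overhead, with almost linear complexity and without a synchronization flag. The result has three limitations. First, the constants are large, and we make no claim about payloads of a few tens of bits. Second, time is measured in rounds, so the comparison with fixed-length codes does not allow those codes to reuse the feedback slots for data. Third, the feedback carries queries. We do not know whether the same overhead and complexity can be achieved with stop feedback alone.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For large $k$, set $\gamma=k^{-4}$ and $r=\lceil4\log k\rceil$. Choose a distribution $P$ whose values are multiples of $2^{-r}$ and satisfy $|P(x)-P^*(x)|\le q\gamma$. Its information density $\imath(x,y)$ equals $\xi(x,y)+O(\gamma)$ uniformly. By~\eqref{eq:kkt}, its mutual information is $I(P)=C-O(\gamma)$.

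Call a code \emph{quiet for $t$ rounds} if the transmitter ignores the feedback of the first $t$ rounds and neither terminal can stop during them.

\subsection{Three Lemmas}

A \emph{predictor} for strings of length $d$ assigns to every string $v$ with $|v|<d$ a distribution $\pi(\cdot|v)$ on $\{0,1\}$. We require its values to be at least $\gamma/2$, and to equal $1/2$ when $|v|$ is odd. We write $\pi(s)=\prod_i\pi(s_i|s^{i-1})$.

\begin{lem}[Search]\label{lem:search}
Let $k$ be sufficiently large and $1\le d\le k$. The transmitter holds $s\in\{0,1\}^d$, and the receiver holds a predictor $\pi$. There are integers $G=O(\log^2k)$, $t_0=O(d\log k)$, and $m=O(\log k)$, and a protocol with common randomness, with the following properties.
\begin{enumerate}
\item[a)] A step uses $G-1$ feedback bits followed by one forward transmission. It costs $O(\log k)$ evaluations of $\pi(\cdot|v)$ and $O(\log^2k)$ other operations. Each terminal always finishes within $t_0+m$ steps.
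\item[b)] For every $s$ and $\pi$, there are random variables $T\in[0,t_0]$ and $\Xi$, with $\E[\Xi]=0$ and $\E[\Xi^2]=O(t_0)$, such that
\begin{equation}\label{eq:search}
CT\le\log\frac1{\pi(s)}-\Xi+O(1).
\end{equation}
With probability at least $1-k^{-3}$, both terminals finish after exactly $T+m$ steps and the receiver outputs $s$.
\end{enumerate}
\end{lem}

\begin{lem}[Verification]\label{lem:verify}
Consider a $(k,\la,\epsilon_0,\lm)$ code, and let $\epsilon\in(0,1/2]$. The code can be extended to one with error probability at most $\epsilon$ and maximum latency $\lm+O(k+\log(1/\epsilon))$. Outside an event of probability $\epsilon_0+\epsilon$, the service time grows by only $O(\log(1/\epsilon))$. Quiet rounds remain quiet. The number of additional operations is $O(z\log^2z)$, where $z=\lm+k+\log(1/\epsilon)$.
\end{lem}

For a binary-input channel with uniform input, let $p$ be the posterior probability of the input $1$, and let $e=\E[\min\{p,1-p\}]$.

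\begin{lem}[Polarization]\label{lem:polar}
There is an absolute constant $\delta\in(0,1)$ with the following property. For every $A>0$ there is a constant $K_A$ such that, for every binary-input channel and every power of two $b$, at most $K_Ab^{1-\delta}$ of Ar{\i}kan's $b$ synthetic channels satisfy $b^{-A}<e<1/2-b^{-A}$.
\end{lem}

The lemmas are proved in Appendices~\ref{app:search}--\ref{app:polar}. Statements like Lemma~\ref{lem:polar} are known~\cite{gx,hau,bgnrs}. We include a proof because we need uniformity over all channels.

\subsection{The Construction}

Set $\theta=1-\eta\delta/2$. We construct recursively a code $\mathcal C_k$ that has error probability at most $k^{-2}$ and is quiet for at least $k/(2C)$ rounds. For $k$ below a constant $k_0$, we use Lemma~\ref{lem:basic}c), followed by idle rounds if necessary. From now on, $k\ge k_0$.

\emph{Polar blocks.}
Let $b$ be the largest power of two not exceeding $k^\eta$. A block consists of bits $U_1,\dots,U_{rb}$, arranged row by row in an $r\times b$ array. Apply Ar{\i}kan's transform to each row. Read each resulting column as an $r$-bit integer, with the first row most significant. Map this integer to an input by a nondecreasing map under which $x_j$ has $2^rP(x_j)$ preimages. If the $U_i$ are independent and uniform, the $b$ inputs are independent with distribution $P$. Define
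\[
p_i=\Prob[U_i=1\mid U^{i-1},Y^b],\qquad e_i=\E[\min\{p_i,1-p_i\}].
\]
When a conditioning event has probability zero, we set the posterior to $1/2$.

Given the earlier rows, the transformed bits of a row pass through independent copies of one binary-input channel. The output of that channel is $Y$ together with the earlier bits of the column. Successive cancellation therefore computes all the $p_i$ along any one sequence of bits with $O(rb\log b)$ operations.

Partition the positions into
\[
\mathcal I=\{i:e_i\le\gamma\},\qquad \mathcal F=\{i:e_i\ge1/2-\gamma\},
\]
and the remaining set $\mathcal M$. Applying Lemma~\ref{lem:polar} to each row, with $A=8/\eta$, gives $|\mathcal M|=O(rb^{1-\delta})$. The entropies $H_i=H(U_i|U^{i-1},Y^b)$ satisfy $2e_i\le H_i\le h(e_i)$ and $\sum_i(1-H_i)=bI(P)$. It follows that
\begin{equation}\label{eq:a}
a:=|\mathcal I|+2|\mathcal M|=bC+O(rb^{1-\delta}).
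\end{equation}

\emph{Splitting the message.}
Let $B=\lfloor(k-k^\theta)/a\rfloor$, $n_0=Bb$, and $k'=k-Ba$. Then~\eqref{eq:a} gives
\begin{equation}\label{eq:sizes}
k^\theta\le k'=O(k^\theta),\qquad n_0=\frac kC+O(k^\theta),\qquad d:=2B|\mathcal M|=O(k^{1-\eta\delta}\log k).
\end{equation}
In each of $B$ blocks, the positions in $\mathcal F$ carry common random bits, and those in $\mathcal I\cup\mathcal M$ carry message bits. Form a string $s$ of length $d$ by listing the bits in the positions $\mathcal M$, block by block, and inserting one fresh message bit after each of them. This accounts for $Ba$ message bits. The remaining $k'$ bits are assigned to the \emph{inner code}, which is $\mathcal C_{k'}$ extended by Lemma~\ref{lem:verify} to error probability $k^{-3}$.

\emph{The predictor.}
Given a string $v$ of even length, the receiver runs successive cancellation on the block that contains the next bit of $s$. It fills the positions in $\mathcal F$ from the common randomness, those in $\mathcal M$ from $v$, and those in $\mathcal I$ by hard decisions. If $p$ is the posterior at the next position in $\mathcal M$, it sets $\pi(1|v)=(1-\gamma)p+\gamma/2$. For strings of odd length, it sets $\pi(1|v)=1/2$.

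\emph{The schedule.}
The first $n_0$ rounds carry the $B$ blocks and are quiet. The terminals then run the search for $s$, using a frame of $G$ rounds for each step. In a frame, the search uses the first $G-1$ feedback bits and the last forward transmission. The other forward transmissions belong to the inner code. Once a terminal has finished the search, it gives all rounds to the inner code, and it stops when the inner code stops. If $d=0$, the search is omitted and $T=\Xi=m=0$.

By~\eqref{eq:sizes}, the search spans at most
\[
(t_0+m)G=O(k^{1-\eta\delta}\log^4k)
\]
rounds. For large $k$, this is less than $k'/(2C)$. The inner code is therefore still quiet when the search ends, and it does not need the feedback bits that the search has used. Finally, the receiver decodes the blocks by successive cancellation, taking the bits in $\mathcal M$ from its estimate of $s$.

\subsection{Error Probability}

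Let $\mathcal E$ be the event that, for some block and some $i\in\mathcal I$, the hard decision based on the true $U^{i-1}$ is wrong. Then $\Prob[\mathcal E]\le n_0r\gamma=O(k^{-3}\log k)$.

The channels are memoryless, and the use of each round is determined by the past. We may therefore give the search and the inner code separate, independent noise sequences. If the search succeeds, the terminals agree on the use of every round, and the inner code runs exactly as it would on its own. Let $\tau'$ be its service time in that separate run.

Let $\mathcal G$ be the event that $\mathcal E$ does not occur, the search succeeds as described in Lemma~\ref{lem:search}b), and the inner code makes no error. On $\mathcal G$, the code $\mathcal C_k$ makes no error, and its service time is
\begin{equation}\label{eq:time}
\tau_k=n_0+T+m+\tau'.
\end{equation}
Moreover, $\Prob[\mathcal G^c]\le\Prob[\mathcal E]+2k^{-3}\le k^{-2}$ for large $k$.

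We now fix $k_0$ so that the above inequalities hold for $k\ge k_0$, and so that $n_0\ge k/(2C)$ and $k'\le\min\{k/2,k^{(1+\theta)/2}\}$. This closes the recursion.

\subsection{Service Time}

The maximum latency $N(k)$ of $\mathcal C_k$ satisfies $N(k)\le N(k')+O(k)$. Hence $N(k)=O(k)$. By Lemma~\ref{lem:verify}, $\tau'\le\tau_{k'}+O(\log k)$ outside an event of probability $2(k')^{-2}$, and $\tau'=O(k')$ always. Therefore
\begin{equation}\label{eq:inner}
\E[(\tau'-\tau_{k'})^+]=O(\log k).
\end{equation}

We next bound the code length of $s$. In one block, let $\lambda_i\ge0$ be minus the logarithm of the posterior probability of the true $U_i$ given $(U^{i-1},Y^b)$. The row transform is invertible, so the chain rule gives
\[
\sum_{i=1}^{rb}\lambda_i=rb-\sum_{t=1}^b\imath(X_t,Y_t).
\]
Also, $\lambda_i\ge1-\log(1+|2p_i-1|)\ge1-2|2p_i-1|$. Using this bound on $\mathcal F$ and $\lambda_i\ge0$ on $\mathcal I$, we obtain
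\begin{equation}\label{eq:block}
|\mathcal M|+\sum_{i\in\mathcal M}\lambda_i\le a-\sum_{t=1}^b\imath(X_t,Y_t)+2\sum_{i\in\mathcal F}|2p_i-1| .
\end{equation}

Outside $\mathcal E$, the predictor computes the true posteriors along $s$. In that case, $\log(1/\pi(s))$ is at most $d\log(1/(1-\gamma))$ plus the sum over all blocks of the left side of~\eqref{eq:block}. On $\mathcal E$, we use $\log(1/\pi(s))\le d\log(2/\gamma)$. For $i\in\mathcal F$, we have $\E|2p_i-1|=1-2e_i\le2\gamma$. Altogether,
\begin{equation}\label{eq:length}
\log\frac1{\pi(s)}\le Ba-\sum_{t=1}^{n_0}\imath(X_t,Y_t)+\zeta,
\end{equation}
where $\zeta\ge0$ and $\E[\zeta]=O(1)$.

Define the zero-mean variable $\Gamma=n_0I(P)-\sum_{t\le n_0}\imath(X_t,Y_t)$. Apply Lemma~\ref{lem:search} conditionally on $(s,\pi)$. Since $n_0(C-I(P))=O(1)$, inequalities~\eqref{eq:search} and~\eqref{eq:length} yield
\begin{equation}\label{eq:key}
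C(n_0+T)\le k-k'+\Gamma-\Xi+\zeta+O(1).
\end{equation}
The event $\mathcal G^c$ contributes at most $k^{-2}N(k)=O(1)$ to $\E[\tau_k]$. By~\eqref{eq:time}, \eqref{eq:inner}, and~\eqref{eq:key},
\[
\E[\tau_k]-\frac kC\le\E[\tau_{k'}]-\frac{k'}C+O(\log k).
\]
Since $\log k'\le\frac{1+\theta}2\log k$, the losses over the levels form a geometric series. Thus
\begin{equation}\label{eq:mean}
\E[\tau_k]\le\frac kC+O(\log k).
\end{equation}

\subsection{Complexity and Arbitrary Error Probability}

Encoding and decoding the blocks takes $O(k\log^2k)$ operations. The search evaluates the predictor $O(d\log^2k)$ times, at a cost of $O(rb\log b)$ each. The total is $O(k^{1+\eta-\eta\delta}\log^5k)=O(k^{1+\eta})$. The remaining work at this level is smaller. As $k'\le k/2$, the sum over all levels is $O(k^{1+\eta})$.

Given $\epsilon$, extend $\mathcal C_k$ by Lemma~\ref{lem:verify} to error probability $\epsilon'=\epsilon k^{-2}$. The resulting code has the claimed maximum latency and complexity, and its average service time is at most $k/C+O(\log(k/\epsilon))$. Finally, as in~\cite{ppv11}, let both terminals drop the packet at time zero with probability $\epsilon-\epsilon'$, using the common randomness. This gives~\eqref{eq:main}. The statement about ignored feedback follows from~\eqref{eq:sizes}. \hfill$\blacksquare$

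\section{Proof of Lemma~\ref{lem:search}}\label{app:search}

Extend the predictor by setting $\pi(\cdot|v)=1/2$ for $|v|\ge d$. Let $t_0=\lceil c_1d\log k\rceil$ and $m=\lceil c_1\log k\rceil$, where $c_1$ is a sufficiently large constant. Each terminal finishes at step $t_0+m$ at the latest, and it takes a fixed default action whenever the rules below are undefined.

\emph{The receiver.}
The receiver maintains a finite full binary tree, whose nodes are strings, and a weight on each leaf. Initially, the tree is the root, with weight $1$. To \emph{split} a leaf $v$ is to give it two children, which divide its weight in the proportions $\pi(\cdot|v)$.

At the start of a step, let $\mu$ be the total weight. Lay out the leaves in lexicographic order as consecutive half-open subintervals of $[0,\mu)$, with lengths equal to their weights. For $j=1,\dots,q-1$, repeatedly split the leaf that contains the point
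\[
\mu\bigl(P(x_1)+\dots+P(x_j)\bigr)
\]
until the leaf containing this point has weight at most $\gamma\mu$. Call that leaf $v_j$. Any two successive splits at least halve the weight, so each $j$ requires at most $2\lceil\log(1/\gamma)\rceil$ splits.

Assign the input $x_j$ to a leaf if exactly $j-1$ of the markers $v_1,\dots,v_{q-1}$ precede it or equal it. The fraction $\widehat P(x_j)$ of the weight assigned to $x_j$ is within $\gamma$ of $P(x_j)$. Hence, for large $k$,
\begin{equation}\label{eq:balance}
0<\widehat P(x_j)\le(1+O(\gamma))P^*(x_j).
\end{equation}
After observing the forward output $y$, the receiver multiplies the weight of each leaf by $w(y|x)$, where $x$ is the input assigned to that leaf. The total weight remains positive almost surely.

\emph{The query.}
Number the nodes in order of creation. For each $j$, the query gives the number of the leaf at which the splitting began and the path from that leaf to $v_j$. The tree has polynomially many nodes, so the query has a fixed length of $O(\log k)$ bits. The receiver repeats each bit $O(\log k)$ times, which determines $G$. By Lemma~\ref{lem:basic}a), all queries arrive correctly with probability at least $1-k^{-4}$. They let the transmitter reproduce the tree and the assignment without knowing any weights.

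\emph{The transmitter.}
Let $\sigma$ be the first step whose splits create the node $s$. In each step $t<\sigma$, exactly one leaf is a prefix of $s$, and the transmitter sends the input assigned to it.

At most $2q$ nodes of depth $d$ are created in a step. The common randomness provides an independent uniform word $R_{t,i}\in\{0,1\}^m$ for the $i$th such node of step $t$. In steps $\sigma,\dots,\sigma+m-1$, the transmitter sends the word of the node $s$, and then it finishes.

The receiver continues to apply its rules throughout. After step $t+m-1$, it also tests its last $m$ outputs against the words of the nodes created in step $t$, using Lemma~\ref{lem:basic}b). When a test passes, it finishes and outputs the corresponding node.

\emph{Duration.}
Consider the ideal run in which every query arrives correctly and the receiver ignores its tests. In this run, set
\[
T=\min\{\sigma-1,t_0\},\qquad \xi_t=\xi(X_t,Y_t),\qquad \Xi=\sum_{t\le T}(\xi_t-C).
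\]
The event $\{T\ge t\}$ and the input $X_t$ on this event are determined before $Y_t$ is drawn. By~\eqref{eq:kkt}, $\Xi$ is a stopped martingale with $\E[\Xi]=0$ and $\E[\Xi^2]=O(t_0)$.

After step $T$, the leaf $v$ that is a prefix of $s$ has weight $\pi(v)\prod_{t\le T}w(Y_t|X_t)$, and $\pi(v)\ge\pi(s)$. This weight cannot exceed the total weight. By~\eqref{eq:balance}, the total weight is at most $\prod_{t\le T}(1+O(\gamma))w^*(Y_t)$. Since $t_0\gamma=O(1)$,
\begin{equation}\label{eq:pathwise}
\sum_{t\le T}\xi_t\le\log\frac1{\pi(s)}+O(1).
\end{equation}
This is~\eqref{eq:search}.

By~\eqref{eq:kkt}, there are constants $\alpha\in(0,1)$ and $c_2>0$ such that $\E[2^{-\alpha(\xi-C/2)}\mid X=x]\le2^{-c_2}$ for every input $x$. Indeed, this expectation equals $1$ at $\alpha=0$ and has a negative right derivative there. For large $c_1$, the right side of~\eqref{eq:pathwise} is at most $t_0C/2$, because $\pi(s)\ge(\gamma/2)^d$. Consequently,
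\[
\Prob[T=t_0]\le\E\Bigl[1\{T=t_0\}\,2^{-\alpha\sum_{t\le t_0}(\xi_t-C/2)}\Bigr]\le2^{-c_2t_0}\le k^{-4}.
\]

\emph{Errors.}
In the ideal run, the index of the transmitted word is determined before any word is used. Given this index, every other word is independent of all the outputs. By Lemma~\ref{lem:basic}b), the probability that the transmitted word fails its test, or that another word passes, is at most
\[
\bigl(2q(t_0+m)+1\bigr)2^{-c_0m}\le k^{-4}.
\]
Suppose that neither of these events occurs, that $T<t_0$, and that no query is corrupted. Then the actual run follows the ideal one, both terminals finish at step $\sigma+m-1=T+m$, and the receiver outputs $s$. The total probability of the exceptions is at most $3k^{-4}\le k^{-3}$.

\emph{Operations.}
The receiver stores the leaves in a balanced search tree with subtree sums and deferred multipliers. Locating a point, splitting a leaf, and rescaling an interval of leaves then take $O(\log k)$ operations each, apart from the evaluation of the predictor. The transmitter records for each node whether it is a prefix of $s$, lies to its left, or lies to its right. This takes $O(1)$ operations per new node and determines the input. \hfill$\blacksquare$

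\section{Proof of Lemma~\ref{lem:verify}}\label{app:verify}

Choose $m=O(\log(1/\epsilon))$ with $2^{-c_0m}\le\epsilon/5$. Add to the common randomness a uniform word $R\in\{0,1\}^m$ and a hash function $H$ from pairs (message, round) to $\{0,1\}^m$. The values of $H$ are uniform and pairwise independent. A random binary Toeplitz matrix with a random offset has this property, and it can be applied by fast convolution within the stated complexity.

Let $\ttx$, $\trx$, and $\widehat M$ refer to the original code. The extension is as follows.
\begin{itemize}
\item After round $\ttx$, the transmitter sends $H(M,\ttx)$ for $m$ rounds. It then tests the next $m$ feedback outputs against $R$, and it stops if the test passes.
\item After round $\trx$, the receiver tests its next $m$ outputs against $H(\widehat M,\trx)$, while feeding back zeros. If the test passes, it sends $R$ for $m$ rounds and stops with the estimate $\widehat M$.
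\item A terminal whose test fails is idle until round $\lm+2m$. It then takes part in a transmission of $M$ by the code of Lemma~\ref{lem:basic}c), with error probability $\epsilon/5$.
\end{itemize}

Suppose that the original code makes no error. Then both tests pass, except with probability $2\epsilon/5$, and the terminals stop together $2m$ rounds later. This proves the statement about the service time.

To handle an error of the original code, consider the modified run in which the receiver always acts as if its test had failed. It agrees with the actual run until that test passes. In the modified run, $\ttx$ and the feedback outputs up to round $\ttx+2m$ do not depend on $R$. The transmitter's test therefore passes with probability at most $\epsilon/5$.

Next, condition on the message and all randomness other than $H$. This fixes $\ttx$ in the modified run. Condition also on $H(M,\ttx)$. This fixes the entire modified run, including $(\widehat M,\trx)$ and the outputs that the receiver tests. If the original code makes an error, then $(\widehat M,\trx)\ne(M,\ttx)$, so $H(\widehat M,\trx)$ is still uniform. The receiver's test then passes with probability at most $\epsilon/5$.

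If neither test passes, the terminals start the fixed-length code in the same round, and they fail with probability at most $\epsilon/5$. The error probabilities found above add up to at most $\epsilon$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:polar}}\label{app:polar}

Let $Z=\E[2\sqrt{p(1-p)}]$. Then $e\le Z/2$, and Jensen's inequality gives $1-2e=\E|2p-1|\le\sqrt{1-Z^2}$. The two polar transforms satisfy~\cite{arikan,korada}
\begin{equation}\label{eq:Z}
Z_+=Z^2,\qquad Z\sqrt{2-Z^2}\le Z_-\le2Z-Z^2 .
\end{equation}
These relations need no symmetry. In particular, $Z_-=\E[(z_1^2+z_2^2-z_1^2z_2^2)^{1/2}]$, where $z_1,z_2$ are independent copies of $2\sqrt{p(1-p)}$. The integrand is convex in each variable and is at most $z_1+z_2-z_1z_2$, which gives both inequalities.

Put $\varphi(z)=\sqrt{z(1-z)}$. By~\eqref{eq:Z},
\[
1-Z_-\le\frac{(1-Z^2)^2}{1+Z\sqrt{2-Z^2}}\le(1-Z)^2(1+Z).
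\]
It follows that $\frac12(\varphi(Z_+)+\varphi(Z_-))\le\kappa(Z)\varphi(Z)$, where
\[
\kappa(z)=\frac{\sqrt{1+z}}2\Bigl(\sqrt z+\sqrt{(1-z)(2-z)}\Bigr).
\]
The Cauchy--Schwarz inequality gives $\kappa(z)^2\le1-z^2(1-z)/2$, and $\kappa(0)=\kappa(1)=1/\sqrt2$. Hence $\max_{[0,1]}\kappa=2^{-2\beta}$ for some $\beta\in(0,1/4]$.

Write $b=2^n$. A uniformly chosen synthetic channel results from $n$ independent fair choices of transform. Let $n_2=\lfloor\beta n/2\rfloor$ and $n_1=n-n_2\ge n/2$. After $n_1$ choices, Markov's inequality gives $\varphi(Z)\le2^{-\beta n_1}$, except with probability $2^{-\beta n_1}$. In that case, one of the quantities $Z$ and $1-Z^2$ is at most $4\cdot2^{-\beta n}$. Call it $D$, and follow it through the remaining $n_2$ choices.

By~\eqref{eq:Z}, one transform replaces $D$ by at most $D^2$, and the other replaces it by at most $2D$. Consider $2^jD$, where $j$ is the number of choices that remain. For large $n$, this quantity starts below $2^{-\beta n/4}$. A transform of the first kind replaces it by at most its square, and one of the second kind does not increase it. The final value of $D$ is therefore at most $b^{-2A}$ if the first kind occurs at least $u$ times, where $u$ is a fixed positive integer with $2^u\ge8A/\beta$. This fails with probability at most $u\,n_2^u2^{-n_2}=O(2^{-\beta n/4})$, with a constant that depends only on $A$.

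Finally, $D\le b^{-2A}$ implies $e\le b^{-A}$ or $e\ge1/2-b^{-A}$. The lemma follows with $\delta=\beta/4$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:deadline}}\label{app:deadline}

On the event $\mathcal G$, relations~\eqref{eq:time} and~\eqref{eq:key} give
\begin{equation}\label{eq:fluct}
\tau_k-\frac kC\le\frac{\Gamma+|\Xi|+\zeta}{C}+\Bigl(\tau'-\frac{k'}C\Bigr)^++O(\log k).
\end{equation}
Here $\E|\Gamma|=O(\sqrt k)$ and $\E|\Xi|=O(\sqrt{t_0})=o(\sqrt k)$. Let $\Delta(k)=\E[(\tau_k-k/C)^+]$. By~\eqref{eq:inner} and~\eqref{eq:fluct}, $\Delta(k)\le\Delta(k')+O(\sqrt k)$, so $\Delta(k)=O(\sqrt k)$. Applying this bound at $k'=o(k)$ and using~\eqref{eq:inner} again, we see that all terms on the right side of~\eqref{eq:fluct} other than $\Gamma/C$ have mean $o(\sqrt k)$.

The distributions $P^{n_0}$ and $(P^*)^{n_0}$ differ by $O(k\gamma)$ in total variation. Furthermore, $\imath=\xi+O(\gamma)$ and $n_0/k\to1/C$. By the central limit theorem, $\Gamma/\sqrt k$ converges in distribution to a centered Gaussian variable of variance $V/C$. For every $z>\sqrt{V/C^3}\,Q^{-1}(\epsilon)$, we conclude that
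\[
\limsup_{k\to\infty}\Prob\Bigl[\tau_k>\frac kC+z\sqrt k\Bigr]<\epsilon .
\]
Force both terminals of $\mathcal C_k$ to stop by round $\lfloor k/C+z\sqrt k\rfloor$. For large $k$, the error probability is then at most $\epsilon$, and~\eqref{eq:mean} still holds. Letting $z$ decrease sufficiently slowly to $\sqrt{V/C^3}\,Q^{-1}(\epsilon)$ completes the proof. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{ppv10} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, 2010.
\bibitem{ppv11} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Feedback in the non-asymptotic regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, 2011.
\bibitem{ostman19} J.~\"Ostman, R.~Devassy, G.~Durisi, and E.~G. Str\"om, ``Short-packet transmission via variable-length codes in the presence of noisy stop feedback,'' arXiv:1909.01049, 2019.
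\bibitem{burnashev} M.~V. Burnashev, ``Data transmission over a discrete channel with feedback. Random transmission time,'' \emph{Probl. Inf. Transm.}, vol.~12, no.~4, 1976.
\bibitem{yavas26} R.~C. Yavas, ``A tight second-order converse bound for variable-length feedback codes,'' arXiv:2609.11368, 2026.
\bibitem{draper} S.~C. Draper and A.~Sahai, ``Variable-length channel coding with noisy feedback,'' \emph{Eur. Trans. Telecommun.}, vol.~19, 2008.
\bibitem{ostman26} J.~\"Ostman, ``Short-packet communication with noisy stop feedback: Fundamental bounds and explicit codes,'' arXiv:2612.04737, 2026.
\bibitem{horstein} M.~Horstein, ``Sequential transmission using noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~9, no.~3, 1963.
\bibitem{bz} M.~V. Burnashev and K.~Sh. Zigangirov, ``An interval estimation problem for controlled observations,'' \emph{Probl. Inf. Transm.}, vol.~10, no.~3, 1974.
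\bibitem{sf} O.~Shayevitz and M.~Feder, ``Optimal feedback communication via posterior matching,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.
\bibitem{li} C.~T. Li and A.~El Gamal, ``An efficient feedback coding scheme with low error probability for discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~6, 2015.
\bibitem{yavaspm} R.~C. Yavas, ``Posterior matching over binary-input memoryless symmetric channels: Non-asymptotic bounds and low-complexity encoding,'' arXiv:2604.03038, 2026.
\bibitem{ahlswede} R.~Ahlswede, ``A constructive proof of the coding theorem for discrete memoryless channels with feedback,'' in \emph{Trans. Sixth Prague Conf. Inf. Theory}, 1971.
\bibitem{ooiw} J.~M. Ooi and G.~W. Wornell, ``Fast iterative coding techniques for feedback channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~7, 1998.
\bibitem{ooi} J.~M. Ooi, \emph{Coding for Channels with Feedback}. Kluwer, 1998.
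\bibitem{arikan} E.~Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, 2009.
\bibitem{gx} V.~Guruswami and P.~Xia, ``Polar codes: Speed of polarization and polynomial gap to capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~1, 2015.
\bibitem{hau} S.~H. Hassani, K.~Alishahi, and R.~L. Urbanke, ``Finite-length scaling for polar codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~10, 2014.
\bibitem{bgnrs} J.~B{\l}asiok, V.~Guruswami, P.~Nakkiran, A.~Rudra, and M.~Sudan, ``General strong polarization,'' \emph{J. ACM}, vol.~69, no.~2, 2022.
\bibitem{wd} H.-P. Wang and I.~Duursma, ``Polar codes' simplicity, random codes' durability,'' arXiv:1912.08995, 2019.
\bibitem{ma} X.~Ma, ``Symbol-index-feedback polar coding schemes for low-complexity devices,'' arXiv:1201.1462, 2012.
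\bibitem{liu} L.~Liu, Q.~Cao, L.~Li, and B.~Bai, ``On polar coding with feedback,'' arXiv:2601.09222, 2026.
\bibitem{gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{yi} H.~Yamamoto and K.~Itoh, ``Asymptotic performance of a modified Schalkwijk--Barron scheme for channels with noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~6, 1979.
\bibitem{spielman} D.~A. Spielman, ``Linear-time encodable and decodable error-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, 1996.
\bibitem{korada} S.~B. Korada and R.~L. Urbanke, ``Polar codes are optimal for lossy source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~4, 2010.
\end{thebibliography}
\end{document}
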